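# Accuracy of kernel networks and linear methods for Fredholm equations: all possible orders of convergence

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fredholm integral equations; kernel networks; Kolmogorov widths; Fredholm minors; model complexity

**Abstract.** Kernel networks and optimal linear methods are compared as uniform approximators of solutions to Fredholm equations of the second kind with data bounded in $\mathcal L^1$. For every Hölder continuous kernel, the order of convergence $\alpha$ of the networks is shown to be the reciprocal of the order of growth of a majorant of Fredholm's series. For every dimension and smoothness, all possible pairs formed by $\alpha$ and the linear order $\beta$ are determined. If $\alpha\ge1$, then $\alpha-\beta=1/2$. If $\alpha<1$, the pairs fill a region between a line and a hyperbola, and $\alpha-\beta$ can be close to 1. The results are applied to a radial kernel and to equations in high dimension.

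## 1. Introduction

Fredholm integral equations of the second kind model problems of potential theory, radiative transfer, and image restoration. Given a kernel $K$, a parameter $\lambda$, and data $f$, one looks for a function $\phi$ such that

$$\phi(x)-\lambda\int_XK(x,y)\phi(y)\,dy=f(x),\qquad x\in X. \tag{1}$$

Fredholm's theory expresses $\phi$ through power series in $\lambda$ whose coefficients are integrals of the minors $\det(K(x_i,y_j))$. These series are expensive to evaluate, so $\phi$ is usually replaced by a surrogate. A *linear method* takes the approximation of $\phi-f$ from an $n$-dimensional space fixed in advance, as the Nyström and degenerate-kernel methods do [1]. A *kernel network* $\sum_{i\le n}w_iK(\cdot,y_i)$ also adapts its centers $y_i$ to the data.

Gnecco, Kůrková, and Sanguineti [2] bounded the uniform error of such networks by $O(\|f\|_{\mathcal L^1}\sqrt{\ln n/n})$ for Gaussian and degenerate kernels. They were motivated by the expectation that networks are more efficient than linear methods, a question studied for other dictionaries in [3–5]. Both rates are known for some particular classes. For Sobolev classes with derivatives in $\mathcal L^1$ [6], and for ReLU networks with errors measured in $\mathcal L^2$ [7], nonlinear approximation gains a factor $\sqrt n$. For general operators, Ullrich [8] proved that the largest and the smallest $s$-numbers differ at most by a factor of order $n$, or $\sqrt n$ if one of the two spaces is a Hilbert space. The factor $n$ is attained from $\ell_1$ to $\ell_\infty$, which is the discrete form of our setting. These results do not tell how much networks gain for a general Eq. (1).

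In this paper, we settle the comparison at the level of polynomial orders. Let the worst-case errors of networks and of the best linear methods decrease with orders $\alpha$ and $\beta$. We show that $1/\alpha$ is the order of growth of an entire function built from Fredholm's minors. Our main result (Theorems 3 and 4) concerns kernels of smoothness $r$ in dimension $d$. With $\theta=r/d$, the pairs $(\alpha,\beta)$ that occur are **exactly** those satisfying

$$\alpha\ge\theta+\tfrac12\quad\text{and}\quad
\begin{cases}\beta=\alpha-\frac12&\text{if }\alpha\ge1,\\[4pt]
\dfrac{\theta}{2(1-\alpha+\theta)}\le\beta\le\alpha-\frac12&\text{if }\alpha<1.\end{cases} \tag{2}$$

So networks always gain at least half an order, and they can gain more only when they converge more slowly than $1/n$. No symmetry, bound on a VC-dimension, or smallness of $\lambda$ is assumed.

The formula for $\alpha$ is a continuous counterpart of the determinant bound in discrepancy theory [9,10], and our use of factorization norms is inspired by [11]. The inequality $\beta\le\alpha-1/2$ is the easier part of (2) and has precedents for entropy numbers [12]. To our knowledge, the lower bounds on $\beta$, the transition at $\alpha=1$, and the sharpness of (2) are new.

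Section 2 defines the errors and their orders, and Section 3 develops tools for matrices. Sections 4 and 5 estimate the accuracy of networks and of linear methods. Section 6 constructs kernels for all pairs in (2). Section 7 treats a radial kernel, Section 8 the dependence on the dimension, and Section 9 discusses the scope of the results. Two technical proofs are given in Appendix A.

## 2. Surrogate solutions and their orders of convergence

Let $X=[0,1]^d$. For $r=k+s$, with an integer $k\ge0$ and $0<s\le1$, let $\mathrm{Lip}^r$ be the space of real kernels in $\mathcal C^k(X\times X)$ whose derivatives of order $k$ are Hölder continuous with exponent $s$. We put $\theta:=r/d$ and $\tau_K:=\sup|K|$, and denote by $T_K$ the integral operator with kernel $K$. Constants $C$ may change from line to line.

We call $\lambda$ *regular* if $\lambda\ne0$ and $1/\lambda$ is not an eigenvalue of $T_K$. Then $I-\lambda T_K$ is invertible on $\mathcal C(X)$, and the solution of (1) is $\phi_f=f-\lambda T_Rf$. Here

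$$R(\cdot,y):=-(I-\lambda T_K)^{-1}K(\cdot,y) \tag{3}$$

is the *resolvent kernel*, with the sign convention of [2]. As $f$ is known, the set to be approximated is

$$\Phi:=\{\phi_f-f\mid f\in\mathcal C(X),\ \|f\|_{\mathcal L^1}\le1\}.$$

Let $G_K:=\{K(\cdot,y)\mid y\in X\}$, and let $\mathcal B_K$ be the closed convex hull of $G_K\cup-G_K$ in $\mathcal C(X)$. Equivalently, $\mathcal B_K$ is the closure of $\{T_Kw\mid w\in\mathcal C(X),\ \|w\|_{\mathcal L^1}\le1\}$. Networks with $n$ units from a dictionary $G$ and total weight at most $c$ form the set

$$\Sigma_n(G,c):=\Big\{\sum_{i=1}^nw_ig_i\ \Big|\ g_i\in G,\ \sum_{i=1}^n|w_i|\le c\Big\}.$$

Put $b:=|\lambda|(1+|\lambda|\tau_R)$ and $b_0:=|\lambda|/(1+|\lambda|\tau_K)$. Writing $\|g-S\|_{\sup}$ for the distance of $g$ from a set $S$, we define

$$E_n^{\rm net}:=\sup_{g\in\Phi}\|g-\Sigma_n(G_K,b)\|_{\sup},\qquad
E_n^{\rm lin}:=\inf_{\dim V\le n}\ \sup_{g\in\Phi}\|g-V\|_{\sup},$$

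where $V$ runs over subspaces of $\mathcal C(X)$. Thus $E_n^{\rm lin}$ is the Kolmogorov width of $\Phi$. The *order* of a bounded sequence is $\operatorname{ord}\varepsilon_n:=\sup\{\kappa\ge0\mid\varepsilon_n=O(n^{-\kappa})\}$, possibly infinite. We set

$$\alpha:=\operatorname{ord}E_n^{\rm net},\qquad\beta:=\operatorname{ord}E_n^{\rm lin}.$$

Finally, $a_n(K)$ denotes the uniform distance of $K$ from the degenerate kernels $\sum_{j\le n}\xi_j(x)\eta_j(y)$ with continuous factors.

**Proposition 1.** *Let $K$ be continuous and $\lambda$ regular. Then*

$$b_0\mathcal B_K\subseteq\operatorname{cl}\Phi\subseteq b\,\mathcal B_K,\qquad b_0\,a_n(K)\le E_n^{\rm lin}\le b\,a_n(K).$$

**Proof.** We have $\phi_f-f=\lambda T_K\phi_f$ and $\|\phi_f\|_{\mathcal L^1}\le(1+|\lambda|\tau_R)\|f\|_{\mathcal L^1}$. Conversely, every $w\in\mathcal C(X)$ solves (1) with $f=w-\lambda T_Kw$, and $\|f\|_{\mathcal L^1}\le(1+|\lambda|\tau_K)\|w\|_{\mathcal L^1}$. This gives the inclusions.

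The distance from a subspace is a seminorm, so $\mathcal B_K$ and $G_K$ have the same width, which is at most $a_n(K)$. Approximants of the functions $K(\cdot,y)$ from one subspace can be glued into a degenerate kernel by a partition of unity in $y$. So this width equals $a_n(K)$. □

Let $\Delta_0:=1$ and

$$\Delta_n(K):=\max_{x_i,y_j\in X}\big|\det(K(x_i,y_j))_{i,j=1}^n\big|,\qquad F_K(z):=\sum_{n=0}^\infty\frac{\Delta_n(K)}{n!}z^n.$$

This series majorizes the Fredholm determinant term by term. By Hadamard's inequality $\Delta_n(K)\le\tau_K^nn^{n/2}$, it defines an entire function. We denote its order of growth by $\omega_K$. The classical formula for the order in terms of Taylor coefficients reads

$$1/\omega_K=\operatorname{ord}\,(\Delta_n(K)/n!)^{1/n}, \tag{4}$$

with $1/0=\infty$. In particular, $\omega_K\le2$.

## 3. Approximation of kernel matrices

For a real matrix $A$, let $\|A\|_{\max}:=\max|A_{ij}|$, let $\|A\|_F$ be its Frobenius norm, and let $s_1(A)\ge s_2(A)\ge\dots$ be its singular values, continued by zeros. We define $a_n(A)$ and $\Delta_n(A)$ as for kernels. For probability vectors $p$ and $q$, put

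$$A_{p,q}:=(\sqrt{p_i}\,A_{ij}\sqrt{q_j}),\qquad h_n(A):=\max_{p,q}s_n(A_{p,q}).$$

A *value matrix* of $K$ is any finite matrix $(K(x_i,y_j))$, and $h_n(K)$ is the supremum of $h_n$ over all value matrices. Weyl's inequality for singular values gives $h_{i+j-1}(A+B)\le h_i(A)+h_j(B)$, and likewise for kernels.

The *factorization norm* $\gamma(A)$ is the least value of $\max_i\|u_i\|_2\max_j\|v_j\|_2$ over all representations $A_{ij}=\langle u_i,v_j\rangle$. The definitions and the Cauchy–Schwarz inequality for the trace norm give

$$\sum_js_j(A_{p,q})^2\le\|A\|_{\max}^2,\qquad\sum_js_j(A_{p,q})\le\gamma(A). \tag{5}$$

In particular, $h_1(A)=\|A\|_{\max}$. We also use a standard consequence of the Johnson–Lindenstrauss lemma (see [13]). There is an absolute constant $C$ such that, for all $N\times N$ matrices $B$ with $N\ge2$ and all $n\ge1$,

$$a_n(B)\le C\gamma(B)\sqrt{\ln N/n}. \tag{6}$$

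The following comparison is of a type familiar from the theory of $s$-numbers (see [8, Section 3]).

**Proposition 2.** *For every matrix and every continuous kernel,*

$$h_n^n\le\Delta_n/n!\le e^nh_1h_2\cdots h_n.$$

*Consequently, $\operatorname{ord}h_n(K)=1/\omega_K$.*

**Proof.** By the Cauchy–Binet formula,

$$s_n(A_{p,q})^{2n}\le\sum_{|I|=|J|=n}\det(A_{I,J})^2\prod_{i\in I}p_i\prod_{j\in J}q_j\le(\Delta_n/n!)^2.$$

For an $n\times n$ submatrix, uniform weights bound the modulus of the determinant by $n^nh_1\cdots h_n$, and $n^n\le e^nn!$. If $h_j\le Cj^{-\kappa}$ for all $j$, then $(h_1\cdots h_n)^{1/n}\le C(e/n)^\kappa$. So the last statement follows from (4). □

For each choice of $p$ and $q$, the singular value decomposition gives a good low-rank approximation of $A$. Our main tool provides one approximation that serves all choices at once. Its proof is a two-sided, regularized form of the determinant maximization of Kiefer and Wolfowitz [14]; see [15] for such designs with positive definite kernels.

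**Theorem 1.** *For every real matrix $A$ and every $n\ge1$, there is a splitting $A=L+B$ with*

$$\operatorname{rank}L\le2n,\qquad\gamma(B)\le6\sum_{j>n}h_j(A).$$

**Proof.** Let $A$ be $M\times N$ of rank $m$, and let $t:=\sum_{j>n}h_j(A)$. If $t=0$, then $m\le n$ and we take $B=0$. Otherwise put $u:=t/n$ and $\varepsilon:=n/\max\{M,N\}$. On strictly positive probability vectors, consider

$$\Psi(p,q):=2\sum_{k=1}^m\ln\big(u+s_k(A_{p,q})\big)+\varepsilon\sum_i\ln p_i+\varepsilon\sum_j\ln q_j.$$

The first sum is bounded, and the rest tends to $-\infty$ at the boundary. So $\Psi$ attains its maximum at some $(p,q)$. Let $A_{p,q}=\sum_{k\le m}s_kv_kw_k^{\top}$ be a singular value decomposition at this point.

The matrix $S=A_{p,q}A_{p,q}^\top$ has rank $m$ for all positive weights. Near the maximum point, the first term of $\Psi$ thus equals $\operatorname{tr}\psi(S)$, where $\psi(z)=2\ln(u+\sqrt z)$ near the positive eigenvalues and $\psi=0$ near zero. Hence $\Psi$ is smooth there. If $P_i$ is the $i$-th coordinate projection, then $p_i\,\partial S/\partial p_i=(P_iS+SP_i)/2$, and so $p_i\,\partial\Psi/\partial p_i=(S\psi'(S))_{ii}+\varepsilon$. The Lagrange condition gives a number $\nu$ such that

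$$\sum_k\frac{s_k}{u+s_k}v_k(i)^2+\varepsilon=\nu p_i\qquad\text{for all }i.$$

Summing over $i$, we get

$$\nu=\sum_k\frac{s_k}{u+s_k}+M\varepsilon\le n+\frac tu+n=3n.$$

If $s_k\le u$, then $s_k\le2u\,s_k/(u+s_k)$. Therefore

$$\frac1{p_i}\sum_{k:\,s_k\le u}s_kv_k(i)^2\le2u\nu\le6t.$$

By transposition, the same bound holds with $q_j$ and $w_k(j)$. So the matrix

$$B_{ij}:=\frac1{\sqrt{p_iq_j}}\sum_{k:\,s_k\le u}s_kv_k(i)w_k(j)$$

has $\gamma(B)\le6t$. The rank of $A-B$ is the number of $k$ with $s_k>u$, which is at most $n+t/u=2n$. □

Combined with partial coloring, Theorem 1 yields sparse combinations of columns. The proof is in Appendix A.1.

**Proposition 3.** *Let $A$ have $M\ge2$ rows, let $\kappa>0$, and suppose that $h_j(A)\le Hj^{-\kappa}$ for all $j$. For every $n\ge1$ and every $w$ with $\|w\|_1\le1$, there is $w'$ with at most $n$ nonzero entries such that $\|w'\|_1\le1$ and*

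$$\|A(w-w')\|_\infty\le C_\kappa H\sqrt{\ln M}\;n^{-\kappa}.$$

## 4. Accuracy estimates for kernel and resolvent dictionaries

In this section, we determine $\alpha$ and show that other types of units cannot improve it. We call $G=\{g_y\mid y\in Y\}$ a *Hölder dictionary* if $Y$ is a bounded subset of a Euclidean space and $y\mapsto g_y\in\mathcal C(X)$ is Hölder continuous.

**Theorem 2.** *Let $r>0$, $K\in\mathrm{Lip}^r$, and let $\lambda$ be regular.*

(i) *One has $\alpha=1/\omega_K$. The same order is obtained when $G_K$ is replaced by $G_R$.*

(ii) *Let $S_n\subset\mathcal C(X)$ be either finite sets with $\ln|S_n|\le n^{1+o(1)}$, or the sets $\Sigma_n(G,c_n)$ for a Hölder dictionary $G$ and polynomially bounded $c_n$. If $\sup_{g\in\Phi}\|g-S_n\|_{\sup}=O(n^{-\kappa})$, then $\kappa\le1/\omega_K$.*

**Proof.** (ii) Suppose that every element of $\mathcal B_K$ is within $\varepsilon$ of a finite set $S$. Choose an $m\times m$ value matrix $A=(K(x_i,y_j))$ with $|\det A|=\Delta_m(K)$. Evaluation at $x_1,\dots,x_m$ maps $\mathcal B_K$ onto a set containing $\{Aw\mid\|w\|_1\le1\}$. The latter has volume $2^m\Delta_m(K)/m!$ and is covered by $|S|$ cubes of side $2\varepsilon$. By Proposition 2, $h_m(K)^m\le|S|\varepsilon^m$, and so

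$$h_m(K)\le e\,\varepsilon\qquad\text{whenever }m\ge\ln|S|. \tag{7}$$

Let the sets $S_n$ be finite, $\kappa>0$, and $0<\delta<1$. For large $m$, apply (7) to $S=b_0^{-1}S_n$ with $n=\lfloor m^{1-\delta}\rfloor$. By Proposition 1, $h_m(K)=O(m^{-(1-\delta)\kappa})$. Hence $\kappa\le1/\omega_K$.

For $S_n=\Sigma_n(G,c_n)$, round the weights and parameters to nets whose mesh is a sufficiently large negative power of $n$. This changes each network by at most $n^{-\kappa}$ and leaves $\exp(O(n\ln n))$ functions, so the finite case applies.

(i) Let $0<\kappa<1/\omega_K$, so that $h_j(K)\le Hj^{-\kappa}$ for some $H$. As $K$ is Hölder continuous, there is a grid of $M\le Cn^C$ points such that every $x\in X$ has a grid point $x'$ with $\sup_y|K(x,y)-K(x',y)|\le n^{-\kappa}$. Sums $\sum_jw_jK(\cdot,y_j)$ with $\|w\|_1\le1$ are dense in $\mathcal B_K$. Apply Proposition 3 to the value matrix given by the grid and the centers of such a sum. For $n\ge2$ we obtain

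$$\sup_{g\in\mathcal B_K}\|g-\Sigma_n(G_K,1)\|_{\sup}\le Cn^{-\kappa}\sqrt{\ln n}. \tag{8}$$

By Proposition 1, $\alpha\ge1/\omega_K$.

Next, $\phi_f-f=\lambda(I-\lambda T_K)^{-1}T_Kf$. By (3), the bounded operator $\lambda(I-\lambda T_K)^{-1}$ maps $\Sigma_n(G_K,1)$ into $\Sigma_n(G_R,b)$. So (8), applied to $T_Kf$, gives the same estimate for resolvent units. Both $G_K$ and, by (3), $G_R$ are Hölder dictionaries. The reverse inequalities thus follow from (ii). □

By Theorem 2, the order $\alpha$ does not depend on $\lambda$ and is the same for the transposed equation. The theorem also connects two estimates that appear separately in [2]. The bound $\alpha\ge1/2$ for networks is equivalent to the bound $\omega_K\le2$ given by Hadamard's inequality.

The residual $\|(I-\lambda T_K)\psi-f\|_{\sup}$ is comparable to $\|\psi-\phi_f\|_{\sup}$. So the order $\alpha$ is attained by minimizing it over $f+\Sigma_n(G_K,b)$, in the manner proposed in [2, Section 7].

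## 5. Accuracy estimates for linear methods

We now show that the accuracy of networks limits that of linear methods from both sides.

**Theorem 3.** *Let $r>0$, $K\in\mathrm{Lip}^r$, and let $\lambda$ be regular. There is $C$ such that for all $n\ge1$ and $N\ge2$,*

$$a_n(K)\ge\sqrt n\,h_{2n}(K),\qquad
a_{3n}(K)\le C\Big(N^{-\theta}+\sqrt{\frac{\ln N}n}\sum_{n<j\le N}h_j(K)\Big). \tag{9}$$

*The orders $\alpha$ and $\beta$ satisfy (2).*

**Proof.** If $L$ is degenerate with $n$ terms, then $h_{n+1}(L)=0$. Weyl's inequality and (5) give

$$h_{2n}(K)\le h_n(K-L)\le\|K-L\|_{\sup}/\sqrt n,$$

which proves the first estimate.

For the second, use continuous piecewise polynomial interpolation of degree $\lceil r\rceil$ in each variable on a uniform grid. It provides at most $N$ nodes $z_i$ and continuous functions $\ell_i$ such that $\sum_i|\ell_i(x)|\le C$ and

$$\Big|K(x,y)-\sum_{i,j}\ell_i(x)K(z_i,z_j)\ell_j(y)\Big|\le CN^{-\theta}.$$

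(For small $N$, take $\ell_i=0$.) Hence $a_{3n}(K)\le C(N^{-\theta}+a_{3n}(A))$ for $A=(K(z_i,z_j))$. Split $A=L+B$ by Theorem 1 and apply (6) to $B$. As $h_j(A)=0$ for $j>N$,

$$a_{3n}(A)\le a_n(B)\le C\sqrt{\frac{\ln N}n}\sum_{n<j\le N}h_j(K), \tag{10}$$

with an absolute constant $C$. This proves (9).

We know that $\alpha=\operatorname{ord}h_n(K)$ and $\beta=\operatorname{ord}a_n(K)$. The first estimate in (9) gives $\beta\le\alpha-1/2$. The second, with $N=n$, gives $\beta\ge\theta$. So $\alpha\ge\theta+1/2$.

If $\alpha>1$, take $1<\kappa<\alpha$ and $N=\lceil2n^{\kappa/\theta}\rceil$. The sum in (9) is $O(n^{1-\kappa})$, so $a_{3n}(K)=O(n^{1/2-\kappa}\sqrt{\ln n})$. Letting $\kappa\to\alpha$ gives $\beta\ge\alpha-1/2$.

If $\alpha\le1$, take $0<\kappa<\alpha$ and $N=\lceil2n^{1/(2(1-\kappa+\theta))}\rceil$. The sum is $O(N^{1-\kappa})$, so $a_{3n}(K)=O(N^{-\theta}\sqrt{\ln n})$. Letting $\kappa\to\alpha$ gives

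$$\beta\ge\frac{\theta}{2(1-\alpha+\theta)}.$$

For $\alpha=1$ this reads $\beta\ge1/2$, which completes the proof of (2). □

The next proposition gives conditions under which the gain is exactly half an order. The first two cover the assumptions on the kernel in [2, Theorem 4] and, for Hölder continuous kernels, those in [2, Proposition 2].

**Proposition 4.** *Let $K\in\mathrm{Lip}^r$ and let $\lambda$ be regular. Then $\beta=\alpha-1/2$ in each of the following cases:*

(i) *$r\ge d/2$;*

(ii) *$K$ is symmetric and $T_K$ has finitely many negative eigenvalues;*

(iii) *$K$ is symmetric, the nonzero eigenvalues $\mu_j$ of $T_K$, arranged by decreasing modulus, have uniformly bounded orthonormal eigenfunctions, and $\operatorname{ord}|\mu_n|>1$. In this case $\alpha=\operatorname{ord}|\mu_n|$.*

**Proof.** By Theorem 3, it suffices to show that $\alpha\ge1$. In case (i) this is part of (2).

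In case (ii), separating the negative eigenvalues writes $K$ as a difference of two continuous positive semidefinite kernels. Each is an inner product of uniformly bounded vectors. So $\gamma$ is bounded on the value matrices of $K$, and $h_n(K)\le C/n$ by (5).

In case (iii), the eigenfunction expansion of $K$ converges uniformly. Value matrices of its remainder after $n$ terms have $\gamma\le C\sum_{j>n}|\mu_j|$. Thus $h_{2n}(K)\le Cn^{-1}\sum_{j>n}|\mu_j|$. Conversely, approximating $K$ by step kernels on uniform grids shows that $h_n(K)\ge|\mu_n|$. □

## 6. Achieving all pairs of orders

In this section, we prove the converse of Theorem 3. We use sparse sign matrices that have small minors but are far from matrices of low rank. Sparse matrices were used for a related purpose, the separation of VC-dimension from sign rank, in [16,17]. The following proposition is proved in Appendix A.2.

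**Proposition 5.** *Let $0<\eta\le1$. For every sufficiently large $N$, there is an $N\times N$ matrix $A$ with entries in $\{0,\pm1\}$ such that*

(i) *$\Delta_n(A)^{1/n}\le(2nN^{\eta-1}+3\ln N)^{1/2}$ for $1\le n\le N$;*

(ii) *$\gamma(A)\le(2N^\eta)^{1/2}$;*

(iii) *$a_n(A)\ge1/2$ for $n\le N^\eta/(300\ln N)$;*

(iv) *$h_n(A)\ge N^{\eta/2-1}/2$ for $1\le n\le N/(32\ln N)$.*

**Theorem 4.** *Let $d\ge1$ and $r>0$. For every pair $(\alpha,\beta)$ satisfying (2), there is a symmetric kernel $K\in\mathrm{Lip}^r$ for which Eq. (1) has the orders $\alpha$ and $\beta$ at every regular $\lambda$.*

**Proof.** The pair $(\infty,\infty)$ is obtained with $K=1$. Let $\alpha<\infty$. Put $\eta:=1$ if $\alpha\ge1$, and $\eta:=(1-\alpha)/(1/2-\beta)$ otherwise. In both cases, (2) gives

$$0<\eta\le1,\qquad\eta\beta\ge\theta,\qquad\alpha=1+\eta\beta-\eta/2. \tag{11}$$

*Construction.* Choose pairwise disjoint cubes $Q_i,Q_i'\subset X$ of side $1/(4i^2)$. Divide each into $N_i:=2^{di}$ cubes of side $\delta_i:=2^{-i}/(4i^2)$. On these small cubes place rescaled copies $\psi_{i,j}$ and $\psi'_{i,j}$ of a fixed smooth function with values in $[0,1]$, equal to 1 at the center and to 0 near the boundary. For large $i$, say $i\ge i_0$, let $A^{(i)}$ be the matrix from Proposition 5 with $N=N_i$. Set $c_i:=i^{-2r-2}N_i^{-\eta\beta}$ and

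$$K_i(x,y):=c_i\sum_{j,k}A^{(i)}_{jk}\psi_{i,j}(x)\psi'_{i,k}(y),\qquad
K(x,y):=\sum_{i\ge i_0}\big(K_i(x,y)+K_i(y,x)\big).$$

The terms of $K_i$ have disjoint supports, and $N_i^{-\eta\beta}\le2^{-ir}$ by (11). So the norm of $K_i$ in $\mathrm{Lip}^r$ is at most $Cc_i\delta_i^{-r}\le Ci^{-2}$, and $K\in\mathrm{Lip}^r$.

*Lower estimates.* The matrix $c_iA^{(i)}$ is a value matrix of $K$. Proposition 5(iii), (iv) and (11) give

$$\begin{aligned}
a_n(K)&\ge\tfrac12i^{-2r-2}N_i^{-\eta\beta}&&\text{for }n\le N_i^\eta/(300\ln N_i),\\
h_n(K)&\ge\tfrac12i^{-2r-2}N_i^{-\alpha}&&\text{for }n\le N_i/(32\ln N_i).
\end{aligned}$$

As $i=O(\ln N_i)$, we get $\operatorname{ord}a_n(K)\le\beta$ and $\operatorname{ord}h_n(K)\le\alpha$.

*Upper estimates.* Every nonzero minor of $K_i$ is, up to sign, a minor of $c_iA^{(i)}$ multiplied by numbers from $[0,1]$. Thus $h_n(K_i)=0$ for $n>N_i$. For $n\le N_i$, Propositions 2 and 5(i), together with (11), give

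$$h_n(K_i)\le\frac{Cc_i}{n}\big(nN_i^{\eta-1}+i\big)^{1/2}
\le C\big(N_i^{1/2-\alpha}n^{-1/2}+N_i^{-\eta\beta}n^{-1}\big)\le Cn^{-\alpha}.$$

Next, $a_n(K_i)\le c_ia_n(A^{(i)})$. If $\alpha\ge1$, this vanishes for $n\ge N_i$ and is at most $N_i^{-\beta}\le n^{-\beta}$ otherwise. If $\alpha<1$, then $\beta<1/2$, and (6) and Proposition 5(ii) give

$$a_n(K_i)\le CN_i^{-\eta\beta}\min\{1,(N_i^\eta/n)^{1/2}\}\le Cn^{-\beta}.$$

The constants do not depend on $i$. For $n\ge2$, let $m:=\lceil(\alpha/r)\log_2n\rceil$. The part of $K$ with $i>m$ is uniformly bounded by $Cn^{-\alpha}$. Adding the estimates for the at most $2m$ remaining terms, we obtain

$$h_{2mn}(K)\le Cmn^{-\alpha},\qquad a_{2mn}(K)\le Cmn^{-\beta}.$$

Hence $\operatorname{ord}h_n(K)=\alpha$ and $\operatorname{ord}a_n(K)=\beta$. The statement follows from Propositions 1 and 2 and Theorem 2. □

By Theorems 3 and 4, the identity $\beta=\alpha-1/2$ holds for all kernels in $\mathrm{Lip}^r$ if and only if $r\ge d/2$. For $r<d/2$, maximization along the hyperbola in (2) shows that the possible gains $\alpha-\beta$ fill the interval $[1/2,\ 1+\theta-\sqrt{2\theta}]$.

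## 7. Accuracy estimates for a radial kernel

Gains larger than $1/2$ also occur for familiar kernels. The truncated quadratic kernel belongs to $\mathrm{Lip}^1$, and its orders lie on the hyperbola in (2).

**Theorem 5.** *Let $d\ge4$, $K(x,y)=\max\{0,\frac1{16}-\|x-y\|_2^2\}$, and let $\lambda$ be regular. Then*

$$\alpha=\frac12+\frac3{2d},\qquad\beta=\frac1{d-1}.$$

**Proof.** It suffices to show that $\alpha\ge\frac12+\frac3{2d}$ and $\beta\le\frac1{d-1}$. Indeed, then $\beta<1/2$, so $\alpha<1$ by (2). With $\theta=1/d$, the lower bound on $\beta$ in (2) increases strictly with $\alpha$ and equals $\frac1{d-1}$ at $\alpha=\frac12+\frac3{2d}$.

*The bound on $\alpha$.* We adapt a covering argument from [18,19]. Fix a value matrix $A=(K(x_i,y_j))$ and weights $p,q$. Define a random set as follows. With probability $q_j/2$ it is the closed ball of radius $1/4$ about $y_j$. With probability $1/2$ it is a half-space $\{x\mid x^{(k)}\le t\}$, with $k\in\{1,\dots,d\}$ and $t\in[0,1]$ uniform. Let $\varrho(x,z)$ be the probability that this set contains exactly one of $x$ and $z$.

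Suppose that $n$ points have mutual $\varrho$-distances greater than $\varepsilon$. With positive probability, $m=\lceil2\varepsilon^{-1}\ln n\rceil$ independent random sets separate all pairs. But $m$ spheres and hyperplanes produce only $O(m^d)$ sign patterns, so $n\le Cm^d$. For large $n$, this fails when $\varepsilon=C'n^{-1/d}\ln n$ and $C'$ is large enough. A maximal separated set therefore gives a map $x\mapsto z(x)$ with at most $n$ values such that $\varrho(x,z(x))\le\varepsilon$. In particular, $\|x-z(x)\|_1\le2d\varepsilon$.

Let $L_{ij}:=\frac1{16}-\|x_i-y_j\|_2^2$ if $\|z(x_i)-y_j\|_2\le1/4$, and $L_{ij}:=0$ otherwise. The rank of $L$ is at most $(d+2)n$. An entry of $A-L$ can be nonzero only if the ball about $y_j$ separates $x_i$ from $z(x_i)$, and then its modulus is at most $C\varepsilon$. In each row, such entries have total $q$-weight at most $2\varepsilon$. Thus $\|(A-L)_{p,q}\|_F\le C\varepsilon^{3/2}$, and

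$$h_{(d+3)n}(K)\le C\varepsilon^{3/2}n^{-1/2}.$$

This gives the bound on $\alpha$.

*The bound on $\beta$.* Let $M_t$ be the operator of averaging over spheres of radius $t$ in $\mathbb R^d$. Its Fourier multiplier is $\Omega(t\|\xi\|_2)$, where $\Omega(s)$ and each of its derivatives are $O((1+s)^{-(d-1)/2})$ [20, Chapter VIII]. For $0<\delta\le1/(8d)$, put

$$W:=\sum_{j=0}^d(-1)^j\binom djM_{1/4+(j-1)\delta}.$$

The multiplier of this $d$-th difference is bounded by $C\min\{1,(\delta\|\xi\|_2)^d\}\|\xi\|_2^{-(d-1)/2}$. So its norm on $\mathcal L^2(\mathbb R^d)$ satisfies $\|W\|\le C\delta^{(d-1)/2}$.

For a continuous kernel $H$, let $J(H)$ be the mean of $(WH(x,\cdot))(x)$ over $x\in[3/8,5/8]^d$. All spheres involved lie in $X$, and only the term $j=0$ contributes to $J(K)$. Hence

$$|J(H)|\le2^d\|H\|_{\sup},\qquad J(K)=\delta/2-\delta^2\ge\delta/4.$$

If $L$ is degenerate with $m$ terms, the singular values of $T_L$ on $\mathcal L^2(X)$ sum to at most $\sqrt m\,\|L\|_{\sup}$. Its singular value expansion gives $|J(L)|\le C\|W\|\sqrt m\,\|L\|_{\sup}$.

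Let $0<\kappa<\min\{\beta,1/2\}$. Choose degenerate kernels $L_i$ with $2^i$ terms such that $\|K-L_i\|_{\sup}\le C_02^{-i\kappa}$. Apply the last estimate to $L_0$ and to the differences $L_{k+1}-L_k$, $k<i$. With $n=2^i$, this yields

$$|J(L_i)|\le C\delta^{(d-1)/2}n^{1/2-\kappa}.$$

For large $i$, take $\delta=2^{d+3}C_0n^{-\kappa}$. Then $J(L_i)\ge\delta/8$, and so $1\le Cn^{1/2-\kappa(d-1)/2}$. Hence $\kappa\le1/(d-1)$. As $1/(d-1)<1/2$, we conclude that $\beta\le1/(d-1)$. □

## 8. Accuracy estimates in high dimension

The rate $1/n$ also decides whether networks can avoid a curse of dimensionality that affects all linear methods. Fix $\lambda$, and let $K_d$ be kernels on $[0,1]^d\times[0,1]^d$, given for all large $d$. We call this family *admissible* if $\lambda$ is regular for each $K_d$, and the suprema of the moduli of the kernels and of their resolvent kernels, as well as the Lipschitz constants of the kernels, are bounded by a polynomial in $d$. The letter $D$ denotes polynomials in $d$, which may change from line to line.

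**Theorem 6.**

(i) *If an admissible family satisfies $E_n^{\rm net}\le D/n$ for all $n$ and $d$, then it satisfies $E_n^{\rm lin}\le D\ln^{5/2}(2n)/\sqrt n$.*

(ii) *For every $\kappa\in[1/2,1)$, there is an admissible family with $\lambda=1/2$ such that $E_n^{\rm net}\le Cd\,n^{-\kappa}$ for all $n$, while $E_n^{\rm lin}\ge1/6$ for all $n\le4^{(1-\kappa)d}/(300d)$.*

**Proof.** (i) Both $b$ and $1/b_0$ are at most $D$. Round the $n$ weights and the $nd$ coordinates of the centers. By Proposition 1, $\mathcal B_{K_d}$ lies within $D/n$ of a set $S$ with $\ln|S|\le Dn\ln(2n)$. Together with $h_m(K_d)\le\tau_{K_d}$, the estimate (7) gives $h_m(K_d)\le D\ln(2m)/m$ for all $m$.

Multilinear interpolation on the uniform grid with $N=(n+1)^d$ nodes has norm 1 and approximates $K_d$ within $D/n$. So (10) yields

$$a_{3n}(K_d)\le D/n+D\sqrt{\ln N/n}\,\ln^2(2N),$$

and the statement follows from Proposition 1.

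(ii) Take $A$ from Proposition 5 with $N=2^d$ and $\eta=2(1-\kappa)$, and index its rows and columns by the vertices $v$ of $X$. Put

$$\psi_v(x):=\max\{0,1-2\|x-v\|_\infty\},\qquad K_d(x,y):=\sum_{v,v'}A_{vv'}\psi_v(x)\psi_{v'}(y).$$

At each point, at most one $\psi_v$ is nonzero. So $|K_d|\le1$, and $K_d$ is 2-Lipschitz in each variable. The Neumann series gives $\tau_R\le2$. The family is thus admissible, with $b\le1$ and $b_0\ge1/3$.

The set $\mathcal B_{K_d}$ consists of the functions $\sum_v(Aw)_v\psi_v$ with $\|w\|_1\le1$, and the norm of such a function is $\|Aw\|_\infty$. Propositions 2 and 5(i) give $h_n(A)\le C\sqrt d\,n^{-\kappa}$. So $E_n^{\rm net}\le Cd\,n^{-\kappa}$ by Proposition 3. The bound on $E_n^{\rm lin}$ follows from Propositions 1 and 5(iii). □

## 9. Discussion

The expectation expressed in [2] holds for every Hölder continuous kernel whose orders are finite: networks built from the kernel of the equation gain at least half an order over every linear method. Their order is given by the growth of Fredholm's minors, and no other Hölder dictionary improves it. The relations (2) are the only constraints on the two orders. Both a gain larger than $1/2$ and an exponential advantage in high dimension require that the networks converge more slowly than $1/n$.

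The results concern worst-case errors for data bounded in $\mathcal L^1$, and they count units rather than the cost of training. The lower bounds for networks assume polynomially bounded weights. Orders disregard logarithmic factors, and they do not distinguish between the methods for infinitely smooth kernels such as the Gaussian, where $\alpha=\beta=\infty$.

## Appendix A

### A.1. Proof of Proposition 3

We use the following theorem of Lovett and Meka [21]. *If $v_1,\dots,v_t\in\mathbb R^l$ and $c_1,\dots,c_t\ge0$ satisfy $\sum_je^{-c_j^2/16}\le l/16$, then there is $\xi\in[-1,1]^l$ with $|\langle\xi,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$ and $|\xi_i|=1$ for at least $l/2$ indices.* It is stated there with $|\xi_i|\ge1-\delta$ for small $\delta>0$, and this form follows by compactness. The repeated removal of small weights follows the scheme of [18,19].

For $n<160$, take $w'=0$ and use $\|A\|_{\max}=h_1(A)\le H$. Let $n\ge160$, and suppose that $w$ has $m>n$ nonzero entries. Put $l:=\lceil m/2\rceil$ and $k:=\lfloor m/160\rfloor\ge m/320$. Let $J$ index the $l$ nonzero entries of smallest modulus. They satisfy $|w_j|\le2/m$. Let $W:=\operatorname{diag}(w_j)_{j\in J}$.

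By Theorem 1, the columns indexed by $J$ form a matrix $A_J=L+UV$ such that $\operatorname{rank}L\le2k$, the rows of $U$ have norm at most $6mh_k(A)$, and the columns of $V$ have norm at most 1. As $\|VW\|_F^2\le2/m$, removing the $k$ leading singular terms of $VW$ leaves a matrix of operator norm at most $\sqrt{2/(mk)}$. Hence

$$A_JW=L'+B',\qquad\operatorname{rank}L'\le3k,$$

where the rows of $B'$ have norm at most $Ch_k(A)$.

Apply the Lovett–Meka theorem with threshold 0 for a basis of the row space of $L'$ and for the vector $(|w_j|)_{j\in J}$, and with threshold $4\sqrt{\ln M}$ for the $M$ rows of $B'$. Its hypothesis holds because $3k+2\le5k\le l/16$. After replacing $\xi$ by $-\xi$ if necessary, at least $l/4\ge m/8$ coordinates equal $-1$.

Set $\tilde w_j:=w_j(1+\xi_j)$ for $j\in J$, and $\tilde w_j:=w_j$ otherwise. Then $\|\tilde w\|_1=\|w\|_1$, the vector $\tilde w$ has at most $7m/8$ nonzero entries, and

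$$\|A(w-\tilde w)\|_\infty=\|B'\xi\|_\infty\le C_\kappa H\sqrt{\ln M}\,m^{-\kappa}.$$

Repeat this step until at most $n$ nonzero entries remain. The successive values of $m$ decrease at least geometrically and exceed $n$, so the errors sum to the stated bound. □

### A.2. Proof of Proposition 5

Put $t:=N^\eta$. Select each position of the matrix independently with probability $t/N$. By Chernoff's bounds, with probability tending to 1, every row and column contains between $t/2$ and $2t$ selected positions.

The number $Z$ of selected positions in a fixed $n\times n$ submatrix satisfies $\mathbb Ee^Z\le\exp(2n^2t/N)$. So

$$\mathbb P(Z>2n^2t/N+3n\ln N)\le N^{-3n}.$$

There are at most $N^{2n}$ such submatrices, and $\sum_{n\ge1}N^{-n}\to0$. We can thus fix a selection for which the row and column bounds hold and no square submatrix exceeds this bound on $Z$.

Put independent random signs in the selected positions and zeros elsewhere. For $N\times N$ matrices $B_k$ and independent signs $\epsilon_k$, [22, Theorem 1.5] states that

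$$\mathbb P\Big(s_1\Big(\sum_k\epsilon_kB_k\Big)\ge u\Big)\le2Ne^{-u^2/(2v)},\qquad
v:=\max\Big\{s_1\Big(\sum_kB_kB_k^\top\Big),\ s_1\Big(\sum_kB_k^\top B_k\Big)\Big\}.$$

Here the $B_k$ are the matrix units of the selected positions, and $v\le2t$. So the signs can be chosen with $s_1(A)^2\le8t\ln N$.

(i) By Hadamard's inequality and the inequality of means, an $n\times n$ submatrix with $Z$ nonzero entries has determinant of modulus at most $(Z/n)^{n/2}$.

(ii) Use the factorization $A=A\cdot I$.

(iii) If $\operatorname{rank}L\le n$ and $\|A-L\|_{\max}\le1/2$, then

$$\frac{Nt}4\le\sum_{i,j}A_{ij}L_{ij}\le s_1(A)\sqrt n\,\|L\|_F\le\frac{3N}2\sqrt{8nt\ln N}.$$

Hence $n\ge t/(288\ln N)$.

(iv) The squares of the singular values of $A$ sum to at least $Nt/2$. For $n\le N/(32\ln N)$, the first $n$ of them contribute at most $Nt/4$. So $s_n(A)\ge\sqrt t/2$, and uniform weights give $h_n(A)\ge\sqrt t/(2N)$. □
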